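# Indirect Rate Distortion Functions with Side Information under Arbitrary Norms: The Worst-Case Gaussian Loss and Fractional Brownian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** For jointly Gaussian variables and square-error fidelity, side information known to the decoder is of no use to the encoder. We study what remains of this property when the distortion is the square of an arbitrary norm. For every real separable Banach space, we determine up to universal constants the largest factor by which withholding the side information from the encoder can increase the distortion, over all jointly Gaussian indirect sources and all rates. For large $m$ the factor has order $\log m/\log\log m$, where $m$ is the largest dimension of a subspace $2$-isomorphic to $\ell_\infty^m$. It is finite exactly when the space has finite cotype. We also find the order of the rate distortion function, in the uniform norm, of a fractional Brownian motion observed in white noise known only to the decoder. There is a transition at Hurst index $1/2$. For Brownian motion the rate has order $\varepsilon^{-2}(\log\log(1/\varepsilon))^3$, compared with $\varepsilon^{-2}$ when the encoder also knows the noise.

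## I. Introduction

Kolmogorov's $\varepsilon$-entropy [2] carries the rate distortion function (RDF) over to random functions and other abstract sources. In the indirect problem of Dobrushin and Tsybakov [3], the encoder sees only a noisy version of the source. Wyner and Ziv [4], [5] introduced side information at the decoder, and Yamamoto and Itoh [6] combined the two models. The multivariate Gaussian case is treated in [7] and by Stylianou, Gkagkos and Charalambous [1]. The latter paper asks, on abstract spaces, when the RDFs with and without encoder side information coincide. It shows that they do for Gaussian vectors with Euclidean square error, and that a linear test channel with Gaussian noise attains both.

In estimation one often needs a small error in every coordinate, or at every time. For such criteria much less is known. For the direct problem, Zamir [8] bounded the rate loss under difference distortion measures and showed that it vanishes at high resolution in fixed dimension. For a norm on $\mathbb R^n$ his bound grows linearly in $n$. It therefore says little about random functions, or about rates far below the dimension. Without side information, the coding of Gaussian measures on Banach spaces is governed by small ball probabilities [9], [10]. Li and Linde [11] related these probabilities to finite-rank approximation, in general up to logarithmic factors.

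In this paper we determine the order of the worst-case value of encoder side information for Gaussian sources under every norm. We then determine its order for fractional Brownian motion under the uniform norm.

### A. Problem Statement and Discussion

Let $(\mathbb X,\|\cdot\|)$ be a nonzero real separable Banach space. A *Gaussian triple* $(X,S,Y)$ consists of a random element $X$ of $\mathbb X$ and two finite or countable families $S,Y$ of real random variables (RVs), all centered and jointly Gaussian. The encoder observes $S$, the decoder observes $Y$, and the distortion is $\mathbf E\|X-\widehat X\|^2$. As in [1], a switch decides whether the encoder also observes $Y$, and we work with the single-letter RDFs.

*Switch open.* An RV $Z$ with values in a standard Borel space is admissible if $\mathbf P_{Z|X,S,Y}=\mathbf P_{Z|S}$. Set
$$R_{\rm op}(\Delta)=\inf\{I(S;Z|Y):\ Z\text{ admissible},\ \mathbf E\|X-f(Y,Z)\|^2\le\Delta\text{ for some measurable }f\}.$$

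*Switch closed.* Set
$$R_{\rm cl}(\Delta)=\inf\{I(S;\widehat X|Y):\ \mathbf P_{\widehat X|X,S,Y}=\mathbf P_{\widehat X|S,Y},\ \mathbf E\|X-\widehat X\|^2\le\Delta\}.$$

Let $D_{\rm op}(R)\ge D_{\rm cl}(R)$ be the corresponding infima of the distortion at rate at most $R$. The *loss* $\Lambda(\mathbb X)\in[1,\infty]$ is the least constant such that
$$D_{\rm op}(R)\le\Lambda(\mathbb X)\,D_{\rm cl}(R)\qquad\text{for all Gaussian triples and all }R\ge0.$$
The equality proved in [1] corresponds to $\Lambda=1$ for Euclidean spaces.

### B. Notation

Logarithms are natural. The letters $c,C$ denote positive universal constants that may change from line to line. In Section IV they may depend on the Hurst index. The Euclidean norm is $|\cdot|$, and $\preceq$ is the semidefinite order. The measure $\gamma_A$ is $N(0,A)$, $\gamma=\gamma_I$, and $G$ has law $\gamma$. Given an injective linear map $u:\mathbb R^n\to\mathbb X$, we write $\|x\|=\|ux\|$ for $x\in\mathbb R^n$.

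Let $m(\mathbb X)$ be the supremum of the integers $m$ for which some linear $u:\mathbb R^m\to\mathbb X$ satisfies $\|x\|_\infty\le\|ux\|\le2\|x\|_\infty$. Put
$$q=q(\mathbb X)=13\log(1+m(\mathbb X))\ge9.$$
By the Maurey–Pisier theorem [12], $m(\mathbb X)<\infty$ if and only if $\mathbb X$ has finite cotype.

We use the following standard facts.

- The median, mean and root mean square of a Gaussian norm are comparable up to universal constants.
- Translation cannot increase the centered Gaussian measure of a symmetric convex set $K$ (Anderson's inequality).
- Consequently, decreasing the covariance increases the measure of $K$ and decreases the moments of every norm. Also, the standard Gaussian measure of $K\cap F$ within a subspace $F$ is at least $\gamma(K)$.

### C. Main Contribution and Organisation

**Theorem 1** (The loss under an arbitrary norm). *If $m(\mathbb X)<\infty$, then*
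$$c\,\frac{q}{\log q}\le\Lambda(\mathbb X)\le C\,\frac{q}{\log q}.$$
*If $m(\mathbb X)=\infty$, then $\Lambda(\mathbb X)=\infty$.*

The two distortions are compared at the same rate, and no condition is placed on the covariances.

**Example 1.** For $2\le p<\infty$ one has $m(L^p[0,1])=\lfloor2^p\rfloor$, because $L^p$ contains $\ell_p^m$ and has cotype $p$ with constant one. Hence $\Lambda(L^p)\asymp p/\log p$. For large $n$, every norm on $\mathbb R^n$ has loss at most $C\log n/\log\log n$, and $\ell_\infty^n$ attains this order.

The space $C[0,1]$ has infinite loss. The next theorem shows that an unbounded loss already occurs in the classical signal-in-white-noise model.

**Theorem 2** (Fractional Brownian sources). *Let $\mathbb X=C[0,1]$ with the uniform norm. Let $X$ be a fractional Brownian motion with Hurst index $H\in(0,1)$, let $Y$ be an independent standard Brownian motion, and let*
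$$S_t=\int_0^tX_s\,ds+Y_t,\qquad0\le t\le1.$$
*As $\varepsilon\to0$, with constants depending only on $H$, we have $R_{\rm cl}(\varepsilon^2)\asymp\varepsilon^{-1/H}$ and*
$$R_{\rm op}(\varepsilon^2)\asymp\begin{cases}\varepsilon^{-1/H},&H>1/2,\\[2pt] \varepsilon^{-2}\big(\log\log\frac1\varepsilon\big)^3,&H=1/2,\\[2pt] \varepsilon^{-1/H}\big(\log\frac1\varepsilon\big)^{\frac1{2H}-1},&H<1/2.\end{cases}$$

The order of $R_{\rm cl}$ follows from known results and is included for comparison.

**Remark 1.** Section III uses a variant of Bobkov's maximal Gaussian position [13] and the martingale comparison of Eldan and Lehec [15]. Paouris and Pathak [14] combined these tools to obtain optimal mean width estimates in terms of the dimension. We need estimates in terms of $m(\mathbb X)$ alone. The converse of Section II-B is related to lower bounds for $\ell_\infty$ estimation in communication complexity [17] and to the planted-spike argument for linear sketches in [18]. Our perturbation adapts to the test channel, which is what produces the exponent $3$ in Theorem 2.

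Section II gives lower bounds on the two RDFs. Section III constructs test channels and proves Theorem 1. Section IV proves Theorem 2.

## II. Lower Bounds on the RDFs

### A. Side Information at Encoder and Decoder

Define
$$M=\mathbf E(X|S,Y)-\mathbf E(X|Y),\qquad X_0=X-\mathbf E(X|S,Y),$$
$$D_M(R)=\inf\{\mathbf E\|M-\widehat M\|^2:I(M;\widehat M)\le R\},\qquad\varphi(\varepsilon)=-\log\mathbf P(\|M\|\le\varepsilon).$$
Parts (b) and (c) below are versions of the known small ball bounds on coding errors (cf. [9]).

**Lemma 1.** *(a) $D_{\rm cl}(R)\ge\max\{\mathbf E\|X_0\|^2,D_M(R)\}$.*

*(b) If $s>0$ and $s^2>D_M(R)$, then $R\ge\varphi(2s)-\log2$.*

*(c) For such $s$, either $\mathbf E\|M\|^2\le Cs^2$ or $\varphi(Cs)\le R$.*

*Proof.* (a) Put $\widehat M=\widehat X-\mathbf E(X|Y)$, so that $X-\widehat X=X_0+(M-\widehat M)$. The RV $X_0$ is symmetric and independent of $(S,Y,\widehat X)$. By convexity, the distortion is at least $\mathbf E\|X_0\|^2$ and at least $\mathbf E\|M-\widehat M\|^2$. Since $M$ is independent of $Y$, we have $I(M;\widehat M)\le I(M;\widehat X|Y)\le I(S;\widehat X|Y)$.

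(b) We may assume $M\neq0$. The Donsker–Varadhan inequality and Anderson's inequality give
$$R\ge-\lambda s-\log\mathbf Ee^{-\lambda\|M\|}\qquad(\lambda>0).$$
By log-concavity of Gaussian measures, $\varphi$ is convex. Let $-\mu<0$ be a subgradient at $2s$ and take $\lambda=2\mu$. Then
$$\mathbf Ee^{-\lambda\|M\|}=\int_0^\infty\lambda e^{-\lambda t-\varphi(t)}dt\le\int_0^\infty2\mu e^{-2\mu t-\varphi(2s)+\mu(t-2s)}dt=2e^{-\varphi(2s)-\lambda s},$$
which gives (b).

(c) By Latała [19], there is a universal $C_0\ge1$ such that $\mathbf P(\|M\|\le t\varepsilon)\le C_0t\,\mathbf P(\|M\|\le\varepsilon)$ for $t\in[0,1]$, whenever $\mathbf P(\|M\|\le\varepsilon)\le2/3$. Take $\varepsilon=4C_0s$. If this probability exceeds $2/3$, then $\mathbf E\|M\|^2\le Cs^2$. Otherwise $\varphi(\varepsilon)\le\varphi(2s)-\log2\le R$. ∎

### B. Side Information Only at the Decoder

A test channel of low rate allows many small moves that preserve its law. If the moves are confined to one of many blocks, the decoder cannot detect them, so their sum must have small norm. The following theorem makes this precise.

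**Theorem 3** (Perturbation bound). *Let $X=uG$ and $S=G+Y$, where $Y\sim N(0,\Pi^{-1})$ is independent of $G\in\mathbb R^n$. Put $\kappa=\operatorname{tr}\Pi$. Partition the coordinates into $N$ linearly ordered blocks $\mathcal B_i$ whose coordinate projections satisfy $\|P_ix\|\le\|x\|$. Fix steps $\alpha_v>0$ with*
$$\sum_{v\in\mathcal B_i}\alpha_v^2\le\tfrac14\log N\quad\text{for every }i.\tag{1}$$
*Suppose that $Z$ is admissible, $I(S;Z|Y)\le R$ and $\mathbf E\|X-f(Y,Z)\|\le\varepsilon$. Then there are uniform signs $\sigma_v$ and RVs $\eta_v\in\{0,1\}$ such that, with $\xi_i=\sum_{v\in\mathcal B_i}\eta_v\sigma_v\alpha_ve_v$, the following hold.*

*(a) Each $\sigma_v$ is independent of the family of pairs $(\sigma_w,\eta_w)$ that precede it in its block.*

*(b) $\mathbf P(\eta_v=0)\le\frac12\alpha_v\sqrt{\mathcal J_v}$, for numbers $\mathcal J_v\ge0$ with $\sum_v\mathcal J_v\le4R+\kappa$.*

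*(c) If $\|\xi_i\|\le b$ a.s. for all $i$, then*
$$\frac1N\sum_i\mathbf E\|\xi_i\|\le2\varepsilon+2\max_i\mathbf E\|P_iG\|+b\big(N^{-1/4}+\sqrt\kappa\big).$$

*Proof.* Write $G=G_1+G_2$ with independent $N(0,I/2)$ summands, on an extension of the probability space in which $Z$ still depends only on $S$. Put $T=Y+G_2$, so that $S=T+G_1$. Given $T$, the pair $(Z,G_1)$ is independent of $(G_2,Y)$.

*Step 1: Fisher information.* Given $S=s$, the RV $T$ has a Gaussian density proportional to $p_T(t)e^{-|s-t|^2}$. Averaging over $S$ given $Z=z$ yields a smooth positive density $p(t|z)$, with
$$\nabla\log p(t|z)=\nabla\log p_T(t)+2\mathbf E(G_1|Z=z,T=t).$$
The two terms are orthogonal in $L^2$, because $\mathbf E(G_1|T)=0$. The first has mean square at most $\kappa$. A law with mean $x$ has divergence at least $|x|^2$ from $N(0,I/2)$. Together with the Markov chain $Z-S-T-Y$, this gives
$$\mathbf E|\mathbf E(G_1|Z,T)|^2\le I(G_1;Z,T)=I(S;Z|T)\le I(S;Z|Y)\le R.$$
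Hence $\mathcal J_v=\mathbf E(\partial_v\log p(T|Z))^2$ satisfies $\sum_v\mathcal J_v\le4R+\kappa$.

*Step 2: the perturbation.* For each block separately, start at $T$ and visit the coordinates of the block in order. At coordinate $v$ and current point $t$, draw a fresh sign $\sigma_v$. Move to $t+\sigma_v\alpha_ve_v$ with probability
$$\min\{1,\ p(t+\sigma_v\alpha_ve_v|Z)/p(t|Z)\},$$
and let $\eta_v$ indicate that the move is made. Property (a) holds by construction.

Each step is a Metropolis step, so it preserves $p(\cdot|Z)$. For either sign, the rejection probability is
$$\tfrac12\mathbf E\int|p(t|Z)-p(t\pm\alpha_ve_v|Z)|\,dt\le\tfrac12\alpha_v\mathbf E\int|\partial_vp(t|Z)|\,dt\le\tfrac12\alpha_v\sqrt{\mathcal J_v}.$$
This proves (b). Moreover, $(Z,T+\xi_i)$ has the law of $(Z,T)$ for every $i$.

*Step 3: the perturbation is undetectable.* Let $\iota$ be an independent uniform block index. Put $T'=T+\xi_\iota$ and $G_2'=G_2+\xi_\iota$. Then $(Z,T')$ has the law of $(Z,T)$ and is independent of $\iota$.

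We have
$$I(G_2;Z,T)=I(G_2;T)=\tfrac12\log\det(I+\Pi/2)\le\kappa/4.$$
By Pinsker's inequality, replacing $G_2$ by a copy independent of $(Z,T,\iota,\xi_\iota)$ changes the joint law by at most $\sqrt{\kappa/8}$ in total variation.

After this replacement, the law of $G_2'$ given $(Z,T')$ is $N^{-1}\sum_i\gamma_{I/2}*\nu_i$. Here $\nu_i$ is supported on vectors in block $i$ of squared length at most $\frac14\log N$. Different blocks are orthogonal, so the $\chi^2$-divergence of this mixture from $\gamma_{I/2}$ is
$$N^{-2}\sum_i\iint\big(e^{2\langle x,x'\rangle}-1\big)\,d\nu_i(x)\,d\nu_i(x')\le N^{-1/2}.$$
It follows that, under the original law, $(Z,T',G_2')$ and $(Z,T,G_2)$ are at total variation distance at most
$$\tfrac12N^{-1/4}+2\sqrt{\kappa/8}\le\theta:=N^{-1/4}+\sqrt\kappa.$$

*Step 4: conclusion.* Using fresh randomness, draw $G_1'$ from the conditional law of $G_1$ given $(Z,T)$, evaluated at $(Z,T')$. Then $(Z,T',G_1',G_2')$ is within $\theta$ of $(Z,T,G_1,G_2)$. Put $G'=G_1'+G_2'$. Since $T'-G_2'=Y$,
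$$\mathbf E\min\{b,\|uG'-f(Y,Z)\|\}\le\varepsilon+b\theta.$$
Now $\xi_\iota=P_\iota(G'-G)+P_\iota G_1-P_\iota G_1'$ and $\|\xi_\iota\|\le b$. Therefore
$$\|\xi_\iota\|\le\min\{b,\|uG'-f(Y,Z)\|\}+\|uG-f(Y,Z)\|+\|P_\iota G_1\|+\|P_\iota G_1'\|.$$
Each of $G_1,G_1'$ has law $N(0,I/2)$ and is independent of $\iota$. Taking expectations proves (c). ∎

## III. Test Channel Realizations and Characterization of the Loss

In Sections III-A and III-B we assume $m(\mathbb X)<\infty$. The space $\mathbb R^n$ carries the norm $\|x\|=\|ux\|$, and $K=\{x:\|x\|\le\varepsilon\}$.

### A. Structural Properties of Conditioned Gaussian Measures

The first lemma is a quantitative form of the Maurey–Pisier theorem. It follows from [20] and James's blocking argument [21].

**Lemma 2.** *For $x_1,\dots,x_N\in\mathbb X$ and independent uniform signs $\sigma_i$,*
$$\mathbf E\Big\|\sum_i\sigma_ix_i\Big\|\ge\frac{N^{1/q}}{18}\cdot\frac1N\sum_i\|x_i\|.$$

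*Proof.* Let $k=m(\mathbb X)+1$. Any $k$ vectors $y_i$ of norm at least one have a signed sum of norm greater than $4/3$. Otherwise convexity gives $\|\sum t_iy_i\|\le\frac43\|t\|_\infty$. Reversing all signs except that of the largest coefficient then gives $\|\sum t_iy_i\|\ge\frac23\|t\|_\infty$, contrary to the definition of $m(\mathbb X)$. By induction, any $k^s$ unit vectors have a signed sum of norm greater than $(4/3)^s$, for $s\ge1$.

Write $a=\mathbf E\|\sum\sigma_ix_i\|$, and first let the $x_i$ be unit vectors, so that $a\ge1$. Alon and Milman [20] proved that at least $\lfloor\sqrt N/(128a)\rfloor$ of them are $16a$-equivalent to the unit basis of $\ell_\infty$. All signed sums of these vectors have norm at most $16a$. Hence
$$\sqrt N/(128a)\le k^{1+\log(16a)/\log(4/3)}.$$
Since $k\ge2$ and $16a\ge16$, this implies $N\le(16a)^q$.

For general vectors arranged by decreasing norm, the contraction principle now gives $\|x_j\|\le16a\,j^{-1/q}$. Sum over $j$ and use $q\ge9$. ∎

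Next we need a matrix tail bound with no dimensional factor. Indicators applied to a symmetric matrix denote its spectral projections.

**Lemma 3.** *Let $Q_1,\dots,Q_N$ be independent random matrices with $0\preceq Q_i\preceq I$ and $\mathbf EQ_i\preceq\delta I$, where $0<\delta\le1$. Put $\Sigma=\sum_iQ_i$. For every $a>0$,*
$$\mathbf E\,\mathbf 1\{\Sigma\ge a\}\preceq(eN\delta/a)^aI.$$

*Proof.* Regard $Q_i$ as a multiplication operator on $L^2(\Omega_1\times\dots\times\Omega_N;\mathbb R^n)$. Let $\mathbf E_i$ be the orthogonal projection that integrates out the $i$th variable. It commutes with $\mathbf E_j$ and $Q_j$ for $j\ne i$, and $\|Q_i^{1/2}\mathbf E_i\|_{\rm op}\le\sqrt\delta$.

Consider a product $Q_{i_1}\cdots Q_{i_p}$ with $s$ distinct indices, evaluated between two constant vectors. For each of these indices $i$, insert $\mathbf E_i$ at both ends. Move the two copies inward until they meet the first and last occurrences of $Q_i$. Each index then contributes the factors $\mathbf E_iQ_i^{1/2}$ and $Q_i^{1/2}\mathbf E_i$, and all other factors are contractions. Thus
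$$\|\mathbf E\,Q_{i_1}\cdots Q_{i_p}\|_{\rm op}\le\delta^s.$$

Consequently $\|\mathbf E\Sigma^p\|_{\rm op}$ is at most the $p$th moment of a binomial $(N,\delta)$ RV. So $\mathbf Ee^{t\Sigma}\preceq\exp(N\delta e^t)I$ for $t\ge0$. If $a\ge N\delta$, take $e^t=a/(N\delta)$ and use $\mathbf 1\{\Sigma\ge a\}\preceq e^{-ta}e^{t\Sigma}$. Otherwise the claim is trivial. ∎

**Lemma 4.** *Let $U$ have the law of $G$ conditioned on $K$. If $\operatorname{cov}(U)\succeq(1-\delta)I$ with $0<\delta\le2^{-7}$, then*
$$\mathbf E\|G\|^2\le C\varepsilon^2\Big(1+\frac q{\log(1/\delta)}\Big).$$

*Proof.* Put $\ell=\mathbf E\|G\|$. We consider continuous $\mathbb R^n$-valued martingales $(V_t)_{t\le1}$ with $V_0=0$, whose quadratic variation has a bounded predictable density $Q_t$. We have
$$Q_t\preceq aI\text{ throughout}\ \Rightarrow\ \mathbf E\|V_1\|\le\sqrt a\,\ell,\qquad Q_t\succeq I\text{ throughout}\ \Rightarrow\ \mathbf E\|V_1\|\ge\ell.\tag{2}$$
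Both statements follow by applying Itô's formula to $(t,x)\mapsto\mathbf E\|x+\sqrt{a(1-t)}\,G\|$, which is convex in $x$; take $a=1$ for the second (cf. [15]).

*Step 1.* For $z\in(0,1]$, let $\psi(z)$ be the supremum of $\mathbf E\|V_1\|$ over all such martingales with $Q_t\preceq I$ and $\mathbf EQ_t\preceq zI$ for a.e. $t$. We claim that
$$\psi(z)\le C_1z^\beta\ell,\qquad\beta=1/(4q),\tag{3}$$
with a universal $C_1\ge1$. This is a matrix analogue of the selector estimate in [12].

The number $\psi_*=\sup_zz^{-\beta}\psi(z)$ is finite, because $\mathbf E|V_1|^2\le nz$. Fix a universal $z_0\le e^{-4}$ with $18\sum_{j\ge2}\sqrt{j+1}\,z_0^{j/2}\le\frac12$. If $z^\beta>z_0$, then $z^{-\beta}\psi(z)\le\ell/z_0$ by (2).

Suppose $z^\beta\le z_0$, so that $z\le e^{-4}$. Add $N=\lceil z^{-1/4}\rceil$ independent copies of $V$, with independent signs chosen at time zero. The sum $\overline V$ has density $\Sigma_t=\sum_iQ_t^i$, and Lemma 2 gives $\mathbf E\|\overline V_1\|\ge z^{-\beta}\mathbf E\|V_1\|/18$. Decompose
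$$\overline V_1=\int_0^1\mathbf 1\{\Sigma_t\le2\}\,d\overline V_t+\sum_{j\ge2}\int_0^1\mathbf 1\{j<\Sigma_t\le j+1\}\,d\overline V_t.$$
The first term has expected norm at most $\sqrt2\,\ell$. The $j$th term has density at most $(j+1)\mathbf 1\{\Sigma_t\ge j\}$. By Lemma 3, this projection has mean at most $(ez^{3/4})^jI\preceq z^{j/2}I$. Therefore
$$z^{-\beta}\psi(z)\le18\sqrt2\,\ell+18\sum_{j\ge2}\sqrt{j+1}\,\psi(z^{j/2})\le18\sqrt2\,\ell+\psi_*/2.$$
Taking the supremum over $z$ in both cases proves (3).

*Step 2.* The law of $U$ is centered and $1$-uniformly log-concave. By [16, eq. (10), Proposition 1, Lemma 3 and Corollary 10], there is a Brownian representation
$$U=\int_0^1\Gamma_t\,dB_t,\qquad0\preceq\Gamma_t\preceq I,\qquad\mathbf E\Gamma_t\succeq\operatorname{cov}(U).$$
In particular $\mathbf E(I-\Gamma_t^2)\preceq2\delta I$.

Take $r$ independent copies. Put $\Sigma_t=\sum_i(I-(\Gamma_t^i)^2)$ and $P_t=\mathbf 1\{\Sigma_t\ge r/2\}$. Lemma 3 gives $\mathbf EP_t\preceq(4e\delta)^{r/2}I\preceq\delta^{r/4}I$. With one more independent Brownian motion $B^0$, the martingale
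$$\sqrt{2/r}\sum_{i=1}^r\int\Gamma^i_t\,dB^i_t+\int P_t\,dB^0_t$$
has density $2I-(2/r)\Sigma_t+P_t\succeq I$. Since $\|U\|\le\varepsilon$, inequalities (2) and (3) give
$$\ell\le\sqrt{2r}\,\varepsilon+C_1\delta^{r/(16q)}\ell.$$
For $r=\lceil16q\log(2C_1)/\log(1/\delta)\rceil$ we obtain $\ell^2\le8r\varepsilon^2$, which proves the lemma. ∎

The following optimization takes the place of water-filling. For $0\prec A\preceq I$, define
$$\rho(A)=-\tfrac12\log\det A,\qquad\varphi_A=-\log\gamma_A(K).$$

**Lemma 5.** *For $0<\delta\le2^{-7}$, the function $\varphi_A+\delta\rho(A)$ has a minimizer $A$ on $0\prec A\preceq I$, and the following hold.*

*(a) $\rho(A)\le\varphi_I/\delta$.*

*(b) $\mathbf E\|A^{1/2}G\|^2\le C\varepsilon^2(1+q/\log(1/\delta))$.*

*(c) For $\delta=2^{-7}$, there are a universal $L\ge1$ and a matrix $0\prec A'\preceq I$ such that $A'\preceq L^2A$ and $\rho(A')+\varphi_A\le\varphi_I$.*

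*Proof.* The function is continuous and tends to infinity as $\det A\to0$, so a minimizer exists. Comparison with $I$ gives (a).

(b) Up to an additive constant, the objective equals
$$-\log\int_Ke^{-\langle x,A^{-1}x\rangle/2}dx-(1-\delta)\rho(A).$$
Replace $A^{-1}$ by $A^{-1}+tyy^{\mathsf T}$ with $t\ge0$, and differentiate at $t=0$. Minimality shows that $\gamma_A$ conditioned on $K$ has covariance at least $(1-\delta)A$. Now apply Lemma 4 to the norm $\|A^{1/2}\cdot\|$.

(c) Let $F$ be the span of the eigenvectors of $A$ with eigenvalue below $L^{-2}$, where $L$ is fixed at the end. Put $k=\dim F$, write $A=A_F\oplus A_\perp$, and set $A'=L^2A_F\oplus I$. The two matrix inequalities hold, and $\rho(A')=\rho(A_F)-k\log L$. If $k=0$, we are done by minimality.

Otherwise, define an even log-concave function on $F$ by
$$w(x)=e^{-|x|^2/2}\,\gamma_{A_\perp}\{y\in F^\perp:x+y\in K\}.$$
Put $a=-\log w(0)$ and $b=-\log\int w$. Anderson's inequality gives $a\le\varphi_A$. It also gives $b\le\varphi_I$, because $\int w\ge\gamma_{I\oplus A_\perp}(K)\ge\gamma(K)$.

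Let $K_w=\{w\ge e^{-k}w(0)\}$. By log-concavity, $w(x)\le w(0)e^{k-k\|x\|_{K_w}}$. Integrating,
$$e^{-k-a}\operatorname{vol}K_w\le e^{-b}\le e^{k-a}\operatorname{vol}K_w.$$
Milman's theorem [22] provides a centered ellipsoid $\mathcal E=\{x:\langle x,\Omega x\rangle\le k\}$ with $\operatorname{vol}\mathcal E=\operatorname{vol}K_w$ and $\operatorname{vol}(K_w\cap\mathcal E)\ge e^{-Ck}\operatorname{vol}K_w$. The Euclidean ball of radius $\sqrt k$ has volume at least one. Hence
$$\rho'':=\tfrac12\log\det(I+\Omega)\ge b-a-k,\qquad\int w(x)e^{-\langle x,\Omega x\rangle/2}dx\ge e^{-b-Ck},$$
where the second bound comes from integrating over $K_w\cap\mathcal E$.

The competitor $A''=(I+\Omega)^{-1}\oplus A_\perp$ therefore satisfies $\varphi_{A''}\le b-\rho''+Ck$. By minimality,
$$\varphi_A+\delta\rho(A_F)\le b-(1-\delta)\rho''+Ck\le\delta b+(1-\delta)a+Ck\le\delta\varphi_I+(1-\delta)\varphi_A+Ck.$$
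Thus $\varphi_A+\rho(A_F)\le\varphi_I+2^7Ck$, where $C$ does not depend on $L$. Take $\log L=2^7C$. ∎

### B. Realization with Side Information Only at the Decoder

Suppose that $S$ and $Y$ are finite families and $M\ne0$. Whitening $S-\mathbf E(S|Y)$ and discarding the directions that do not affect $M$, we can write
$$M=uG,\qquad G=\Psi\,(S-\mathbf E(S|Y)),$$
with $u$ injective and $G$ independent of $Y$.

For any matrix $\Theta$ and any independent noise $W$, the RV $Z=\Theta\Psi S+W$ is admissible. Given $Y$, it is equivalent to $\Theta G+W$, so $I(S;Z|Y)=I(G;\Theta G+W)$. This is the realization of [1], except that $W$ need not be Gaussian. We may therefore describe such channels as acting on $G$. Time sharing is implemented by including an independent coin in $Z$. From an estimate $\widehat G$, the decoder forms $\widehat X=\mathbf E(X|Y)+u\widehat G$, and
$$\mathbf E\|X-\widehat X\|^2\le2\mathbf E\|X_0\|^2+2\mathbf E\|G-\widehat G\|^2.\tag{4}$$

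**Theorem 4** (Two-stage realization). *In this setting, suppose $\varphi(\varepsilon)\le R$. Then a time-shared channel of the above form has rate at most $R$ and satisfies $\mathbf E\|G-\widehat G\|^2\le C\varepsilon^2q/\log q$.*

*Proof. Stage 1: Gaussian noise.* Take $A,A',L$ from Lemma 5(c), and put $R_1=\varphi_A$. Since $\varphi_I=\varphi(\varepsilon)$, we have $\rho(A')+R_1\le R$. With $W_1$ standard Gaussian, let
$$Z_1=((A')^{-1}-I)^{1/2}G+W_1.$$
This channel has rate $\rho(A')$. Its residual $G-\mathbf E(G|Z_1)$ has law $\gamma_{A'}$ and is independent of $Z_1$. Since $A'\preceq L^2A$,
$$\mathbf E\|G-\mathbf E(G|Z_1)\|^2\le Cq\varepsilon^2,\qquad\gamma_{A'}(LK)\ge e^{-R_1}.\tag{5}$$
This finishes the proof if $q<2^{28}$. Otherwise put $\delta=q^{-1/4}\le2^{-7}$.

*Stage 2: bounded noise.* Define
$$\widetilde G=(A')^{-1/2}(G-\mathbf E(G|Z_1)),\qquad\|x\|'=\|(A')^{1/2}x\|,\qquad K'=\{x:\|x\|'\le L\varepsilon\}.$$
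Then $\gamma(K')\ge e^{-R_1}$. Let $\widetilde A$ be the minimizer of Lemma 5 for $K'$ and this $\delta$. Let $F$ be the span of its eigenvectors with eigenvalue below $e^{-2}$, and let $P_F$ be the orthogonal projection onto $F$. Since $I-P_F\preceq e^2\widetilde A$, Lemma 5(a) and (b) give
$$k:=\dim F\le R_1/\delta,\qquad\mathbf E\big(\|(I-P_F)\widetilde G\|'\big)^2\le C\varepsilon^2q/\log q.\tag{6}$$

Let $U$ be an independent standard Gaussian vector in $F$, conditioned on $K'\cap F$. The conditioning event has probability at least $e^{-R_1}$. Set
$$Z_2=P_F(A')^{-1/2}G+U/\delta.$$
From $(Z_1,Z_2)$ the decoder computes $P_F\widetilde G+U/\delta$ and uses it as an estimate of $\widetilde G$. Since $\|U\|'\le L\varepsilon$, the resulting mean square error is at most $C\varepsilon^2(\sqrt q+q/\log q)$ by (6).

The differential entropies on $F$ satisfy
$$h(U)\ge\tfrac k2\log2\pi+\tfrac12\mathbf E|U|^2-R_1,$$
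$$h(U+\delta P_F\widetilde G)\le\tfrac k2\log2\pi+\tfrac12\big(\mathbf E|U|^2+k\delta^2\big).$$
Hence $I(G;Z_2|Z_1)\le R_1+k\delta^2/2\le(1+\delta/2)R_1$.

Use the second stage with probability $1-\delta$. The total rate is at most
$$\rho(A')+(1-\delta)(1+\delta/2)R_1\le R.$$
By (5), the mean square error is at most $C\varepsilon^2(\sqrt q+q/\log q+\delta q)\le C\varepsilon^2q/\log q$. ∎

### C. Characterization of the Loss

*Proof of Theorem 1. Upper bound.* Fix a Gaussian triple, a rate $R$, and $s>0$ with $s^2>D_{\rm cl}(R)$. By Lemma 1(a), both $\mathbf E\|X_0\|^2$ and $D_M(R)$ are below $s^2$.

Truncate $S$ and $Y$ to their first $k$ members $S^k,Y^k$. By martingale convergence, the corresponding $M_k$ and $X_{0,k}$ converge to $M$ and $X_0$ in $L^2(\mathbb X)$. Data processing gives
$$D_{M_k}(R)^{1/2}\le D_M(R)^{1/2}+(\mathbf E\|M_k-M\|^2)^{1/2}.$$
So both strict bounds persist for large $k$. A channel from $S^k$ is admissible for the original triple, and it satisfies $I(S;Z|Y)\le I(S^k;Z|Y^k)$. We may therefore assume that $S$ and $Y$ are finite.

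Apply Lemma 1(c). In its first case, $\widehat X=\mathbf E(X|Y)$ has distortion at most $Cs^2$ at rate zero. In its second case, Theorem 4 and (4) give $D_{\rm op}(R)\le Cs^2q/\log q$. Let $s^2\downarrow D_{\rm cl}(R)$.

*Lower bound.* Let $N\le m(\mathbb X)$ be large, and take $u:\mathbb R^N\to\mathbb X$ with $\|x\|_\infty\le\|ux\|\le2\|x\|_\infty$. Consider
$$X=uG,\qquad S=G+Y,\qquad R=N/(2\log N),$$
where $Y\sim N(0,N^2I)$ is independent of $G$. By the Hahn–Banach theorem, $u^{-1}$ extends to a contraction $\mathbb X\to\ell_\infty^N$. So an open-switch scheme with distortion $\varepsilon^2$ estimates $G$ with expected $\ell_\infty$ error at most $\varepsilon$.

Apply Theorem 3 in $\ell_\infty^N$, with singleton blocks, $\kappa=1/N$ and $\alpha_v=b=\frac12\sqrt{\log N}$. By (b), the average rejection probability is at most $\frac b2\sqrt{(4R+\kappa)/N}\le\frac12$. By (c),
$$b/2\le2\varepsilon+2+2bN^{-1/4}.$$
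Thus $D_{\rm op}(R)\ge c\log N$.

With the switch closed, the encoder knows $G$. Let it round each coordinate to the nearest multiple of $t\ge1$. The distortion is at most $t^2$. The multiple $jt\ne0$ has probability at most $e^{-j^2t^2/8}$, so the entropy per coordinate is at most $Ce^{-t^2/16}$. For $t^2=32\log\log N$ and large $N$, the total rate is below $R$.

Hence $\Lambda(\mathbb X)\ge c\log N/\log\log N$ for every $N\le m(\mathbb X)$ above a universal threshold. If $m(\mathbb X)$ is below that threshold, the bound $\Lambda\ge1$ suffices. ∎

**Remark 2.** Jointly Gaussian test channels cannot attain the order in Theorem 1. In the last example, take $R=N/8$. Rounding gives $D_{\rm cl}(R)\le C$.

A jointly Gaussian test channel of this rate leaves a Gaussian error with covariance $A\preceq I$ and $\operatorname{tr}(I-A)\le2\rho(A)\le N/4$. At least $N/2$ diagonal entries of $A$ are at least $1/2$. Each row has at most $16$ entries of modulus at least $1/4$. A greedy choice therefore gives at least $N/32$ error coordinates at mutual squared $L^2$ distance at least $1/2$. By Sudakov's inequality, the distortion is at least $c\log N$. Such channels thus lose a factor of order $q$.

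## IV. Characterization of the RDFs for Fractional Brownian Sources

We now prove Theorem 2. For a dyadic interval $v\subseteq[0,1]$ of length $|v|$, let $\tau_v$ be the symmetric tent function of height one supported on $v$.

### A. Side Information at Encoder and Decoder

The process $X$ is a function of $(S,Y)$ and is independent of $Y$. Hence $R_{\rm cl}$ is the ordinary RDF of $X$. Codebooks of logarithmic size $O(\varepsilon^{-1/H})$ attain root mean square uniform error $\varepsilon$ [10]. The small ball estimate $\varphi(\varepsilon)\asymp\varepsilon^{-1/H}$ [23] and Lemma 1(b) give the matching lower bound. Since $R_{\rm op}\ge R_{\rm cl}$, this also proves the lower bound on $R_{\rm op}$ for $H>1/2$.

### B. Test Channel with Side Information Only at the Decoder

For a small $r>0$, the encoder forms
$$\frac{S_t-S_{(t-r)_+}}r=X^r_t+\frac{Y_t-Y_{(t-r)_+}}r,\qquad X^r_t=\frac1r\int_0^rX_{(t-s)_+}ds.$$
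The decoder knows the second term. Choose $r$ so that $\mathbf E\|X-X^r\|^2\le\varepsilon^2$. By Jensen's inequality, $\mathbf E(X^r_t-X^r_s)^2\le|t-s|^{2H}$.

Put
$$j_0=\Big\lceil\tfrac1H\log_2\tfrac1\varepsilon\Big\rceil,\qquad J=\Big\lceil\tfrac1{2H}\log_2\log\tfrac1\varepsilon\Big\rceil,\qquad j_1=j_0+J.$$
By self-similarity, stationarity of increments, Gaussian tails and a union bound, linear interpolation of $X$ at mesh $2^{-j_1}$ has mean square uniform error at most $Cj_12^{-2Hj_1}\le C\varepsilon^2$. Interpolation is a contraction, so the interpolant of $X^r$ approximates $X$ to the same order.

That interpolant is a combination of the function $t$ and the tents with $|v|=2^{-j}$, $j<j_1$. We count $t$ as an extra term at level zero. Each coefficient at level $j$ is Gaussian with variance at most $2^{-2jH}$.

The encoder computes these coefficients for its own process and adds independent noises. At level $j$ the noise has density $a_j^{-1}\cos^2(\pi x/(2a_j))$ on $[-a_j,a_j]$, whose Fisher information is $\pi^2/a_j^2$. The decoder subtracts the contribution of $Y$ and sums the series.

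The rate is at most the sum of the mutual informations of the individual coefficients. By de Bruijn's identity and Stam's inequality [24], a coefficient at level $j$ contributes at most
$$\tfrac12\log\big(1+\pi^22^{-2jH}/a_j^2\big).$$
Choose
$$a_j=\varepsilon2^{j-j_0}\quad(j<j_0),\qquad a_{j_0+i}=\varepsilon w_i/w_*\quad(0\le i<J),$$
where $w_i=2^{i(1-2H)/3}$ and $w_*=\sum_{i<J}w_i$.

Tents at one level have disjoint interiors, so the noises add at most $3\varepsilon$ to the uniform error. The rate is at most
$$C\sum_{j<j_0}2^j(j_0-j)+C2^{j_0}\sum_{i<J}2^{i(1-2H)}\frac{w_*^2}{w_i^2}\le C\varepsilon^{-1/H}w_*^3.$$
The quantity $w_*^3$ has order $1$, $J^3$ and $2^{J(1-2H)}$ for $H>1/2$, $H=1/2$ and $H<1/2$, respectively. Rescaling $\varepsilon$ by a constant gives the three upper bounds.

### C. Converse with Side Information Only at the Decoder

Let $H\le1/2$. Suppose that $I(S;Z|Y)\le R$ and that the distortion is at most $\varepsilon^2$.

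*Step 1: a finite-dimensional component of $X$.* Write $[g]_s^2=\int|\widehat g(\omega)|^2|\omega|^{2s}d\omega$. By the spectral representation of fractional Brownian motion, a finite sum of tents $g$ has Cameron–Martin norm at most $C[g]_{H+1/2}$.

Let $g_j=\sum_{|v|=2^{-j}}x_v|v|^H\tau_v$. The Fourier transform of the unit tent is $O(\min\{1,\omega^{-2}\})$. Scaling and Parseval's identity for Fourier series therefore give
$$[g_j]_s^2\le C_s\,2^{2j(s-H-1/2)}\sum_{|v|=2^{-j}}x_v^2,\qquad0\le s<3/2.$$
For $i\le j$, apply the Cauchy–Schwarz inequality to $g_i,g_j$ with exponents $s=H+\frac12\pm\frac14$. Their inner product at exponent $H+\frac12$ is then at most $C2^{-(j-i)/4}$ times the product of the Euclidean norms of their coefficients. Summing gives $[\sum_jg_j]_{H+1/2}^2\le C\sum_vx_v^2$.

Thus there is $c_H>0$ such that, for any finite family of dyadic intervals, the map
$$ue_v=c_H|v|^H\tau_v$$
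is a contraction into the Cameron–Martin space. Consequently we can write $X=uG+X'$, with $X'$ an independent continuous Gaussian process. We do this on an extension in which $Z$ still depends only on $S$.

Let $N$ be a power of two and $J\ge1$. We use the dyadic intervals of lengths $8^{-j}/N$, $0\le j<J$. Block $i$ consists of those contained in the $i$th interval of length $1/N$, ordered from shortest to longest. Then
$$\|x\|=\max_i\|P_ix\|,\qquad\mathbf E\|P_iG\|\le C\sum_{j\ge0}(8^{-j}/N)^H\sqrt{j+1}\le CN^{-H}.\tag{7}$$

*Step 2: reduction to Theorem 3.* Let $\Pi$ be the Gram matrix of the functions $ue_v$ in $L^2[0,1]$. Its trace satisfies $\kappa\le CN^{-2H}$. Define
$$Y^\circ=\Pi^{-1}\Big(\int_0^1ue_v\,dY\Big)_v,\qquad Y'_t=Y_t-\int_0^t(uY^\circ)(s)\,ds.$$
Then $Y^\circ\sim N(0,\Pi^{-1})$, and $G,Y^\circ,X',Y'$ are independent. With $S^\circ=G+Y^\circ$,
$$S_t=\int_0^t(uS^\circ+X')(s)\,ds+Y'_t.$$
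Therefore $Z^\circ=(Z,X',Y')$ is admissible for the triple $(uG,S^\circ,Y^\circ)$, and
$$I(S^\circ;Z^\circ|Y^\circ)=I(S;Z|Y,X')\le R.$$
The RV $f(Y,Z)-X'$ is a function of $(Y^\circ,Z^\circ)$, and it estimates $uG$ with expected error at most $\varepsilon$.

*Step 3: choice of parameters.* Let $L$ be a large constant, and put
$$b=L\varepsilon,\qquad a=b/J,\qquad\alpha_v=a/(c_H|v|^H).$$
Each accepted move adds $\pm a\tau_v$, so $\|\xi_i\|\le b$. We choose $N$ and $J$ as follows.

- If $H=1/2$, take $N\in[\varepsilon^{-2},2\varepsilon^{-2})$ and $J=\lfloor\frac15\log\log N\rfloor$. The left side of (1) is at most $CL^264^J=o(\log N)$.
- If $H<1/2$, take $J=1$. Let $N$ be the largest power of two with $N^{2H}\le c_H^2\log(1/\varepsilon)/(4b^2)$. The left side of (1) is at most $\frac14\log(1/\varepsilon)$.

In both cases, for small $\varepsilon$, we have $N^{-H}\le\varepsilon$ and (1) holds. Theorem 3(c) and (7) bound $N^{-1}\sum_i\mathbf E\|\xi_i\|$ by $C\varepsilon+o(1)b$, where $C$ does not depend on $L$. We fix $L$ so that, for small $\varepsilon$,
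$$\frac1N\sum_i\mathbf E\|\xi_i\|\le\frac b{16}.\tag{8}$$

*Step 4: the moves accumulate across scales.* We use a recursion for the expected maximum, of the kind used for branching random walks [25]. For an interval $v$ in the family, put
$$\mu_v=\max_{t\in v}\sum_{w\subseteq v}\eta_w\sigma_wa\,\tau_w(t).$$
Call the eight equal subintervals of $v$ its children, and set $\mu_w=0$ below the last level. Let $g$ be the above sum without the term $w=v$. Its maximum on a child $w$ is $\mu_w$. Shorter intervals are visited first, so $\sigma_v$ is independent of $g$ by Theorem 3(a).

On the four inner children, the minima of $\tau_v$ have average $5/8$. On the four outer children, its maxima have average $3/8$. Hence
$$\max_{t\in v}(g+a\tau_v)\ge\frac14\sum_{w\text{ inner}}\mu_w+\frac{5a}8,\qquad\max_{t\in v}(g-a\tau_v)\ge\frac14\sum_{w\text{ outer}}\mu_w-\frac{3a}8.$$
A rejection changes the maximum by at most $a$. Averaging over $\sigma_v$ gives
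$$\mathbf E\mu_v\ge\frac18\sum_{w\text{ child of }v}\mathbf E\mu_w+\frac a8-a\,\mathbf P(\eta_v=0).$$
Multiply by $|v|$ and sum over the family. The intermediate levels cancel, and $\sum_v|v|=J$. Theorem 3(b) and the Cauchy–Schwarz inequality yield
$$\frac1N\sum_i\mathbf E\|\xi_i\|\ge\frac b8-\frac{a^2}{2c_H}\Big(\sum_v|v|^{2-2H}\Big)^{1/2}\sqrt{4R+\kappa}.$$

In both cases of Step 3, $\sum_v|v|^{2-2H}=JN^{2H-1}$. Comparing with (8), we obtain
$$4R+\kappa\ge\frac{c_H^2}{64L^2}\,J^3N^{1-2H}\varepsilon^{-2}.$$
Since $\kappa\to0$, this gives $R\ge c\,\varepsilon^{-2}(\log\log\frac1\varepsilon)^3$ for $H=1/2$, and $R\ge c\,\varepsilon^{-1/H}(\log\frac1\varepsilon)^{\frac1{2H}-1}$ for $H<1/2$. Theorem 2 is proved. ∎

## V. Conclusion

For jointly Gaussian indirect sources and squared-norm distortion, encoder side information is worth a bounded distortion factor exactly when the space has finite cotype. The worst-case factor has order $q/\log q$. This order is attained by a Gaussian stage followed by a stage with bounded noise, and jointly Gaussian test channels alone do not attain it. For fractional Brownian motion in the uniform norm, observed in white noise known to the decoder, the two RDFs have the same order exactly when $H>1/2$. We have not determined the sharp constants, nor the order of $R_{\rm op}$ for an arbitrary individual Gaussian source in a space without finite cotype.
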